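\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm, natbib, booktabs}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\SIG}{\mathcal{J}_{\text{SIG}}}
\newcommand{\MSE}{\text{MSE}}
\newcommand{\Ibar}{\bar{\mathcal{I}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Adaptivity can defeat adversarial Bayesian experimental design: sharp bounds for generalised linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maximising the expected trace of the Fisher information can put every observation at one design point.
Prangle, Harbisher and Gillespie counter this with a critic who chooses the parameterisation, which turns the trace into a determinant.
We show that this protection can fail as soon as the experiment has two stages.
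We study Poisson, logistic and similar regression models with $p \ge 2$ parameters, a polytope or finite design region, and a bounded prior density with bounded support.
With $n$ observations, optimal static designs gain $\frac p2 \log n + O(1)$ nats of Shannon information.
With two or more stages, every design that is optimal for the same objective gains at most $\frac{p+1}{4} \log n + O(1)$ nats, and no estimator has mean squared error of smaller order than $n^{-1/2}$.
Logistic dose--response over a wide dose range attains the information bound.
In the two-parameter Poisson example used to motivate the critic, we prove that for each fixed $k \ge 2$ every optimal $k$-stage design gains $\frac{k+1}{2k} \log n + O(\log\log n)$ nats, so each extra stage loses information.
\end{abstract}

\section{Introduction}

The standard measure of a Bayesian experiment is its expected Shannon information gain (SIG), due to \citet{Lindley}.
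Evaluating it involves the posterior for many simulated datasets, so cheaper objectives are in demand.
One is Fisher information gain (FIG), the trace of the prior expected Fisher information \citep{Walker}.
Its defect is that optimal designs can collapse to a single point \citep{Overstall}.
\citet{PHG} address this with a game in which a critic selects the least favourable linear reparameterisation.
The resulting objective, ADV, is the determinant of the prior expected Fisher information.
In their examples it is fast to optimise and gives designs close to those found using SIG.

Those examples are static: all design points are fixed in advance.
The need for a cheap objective is greater when later points may depend on earlier data, since training such a policy under SIG is especially costly \citep{Foster, Phillips}.
The adversarial game extends to policies with no change.
A policy has a Fisher information matrix, and the payoff is still a plain expectation over simulated experiments.
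This paper asks whether the critic still does its job.

For a broad class of generalised linear models it does not.
The critic checks that information is spread over all parameter directions \emph{on average over the prior}.
A static design passes this check only by measuring every direction.
An adaptive design can first locate the parameters roughly, and then spend nearly all its budget on the one direction that is most rewarding there.
Different parameter values lead to different directions, so the average is well conditioned while the experiment actually performed is nearly singular.
We prove that all optimal adaptive designs are nearly singular in this way, and find how much information they lose.

Section \ref{sec:background} gives background and Section \ref{sec:theory} the general bounds.
Sections \ref{sec:regression} and \ref{sec:poisson} give examples attaining them, and Section \ref{sec:discussion} concludes.
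Proofs are in the appendices.

\subsection{Contributions}

Our main contribution is an inequality valid for every adaptive design in these models: the nearer its ADV value is to that of an oracle who knows the parameters, the less information it can gain (Result \ref{res:tradeoff}).
We do not assume that the best design point is unique or depends smoothly on the parameters.
Two stages are enough to come near the oracle (Result \ref{res:attain}), which limits the information gained by optimal designs (Result \ref{res:main}).

We also prove matching lower bounds for every optimal design in several examples (Results \ref{res:regression} and \ref{res:poisson}).
Table \ref{tab:summary} collects the rates.
In its last row, ADV gains no more to leading order than the one-point designs it was introduced to avoid.

\begin{table}[htbp]
\centering
\begin{tabular}{lll}
\toprule
Stages & Assumptions & Coefficient of $\log n$ \\
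\midrule
One (static) & A1, A2 & exactly $p/2$ \\
Two or more & A1--A3 & at most $(p+1)/4$; attained \\
Fixed $k \ge 2$ & A1, A2, A4 & at most $1/2 + (p-1)/(2k)$; attained \\
At least $\log n$ & A1, A2, A4 & exactly $1/2$ \\
\bottomrule
\end{tabular}
\caption{Shannon information gain of optimal ADV designs. The assumptions are stated in Sections \ref{sec:model} and \ref{sec:results}. A4 requires a finite design region.}
\label{tab:summary}
\end{table}

\subsection{Related work}

The closest work is \citet{PHG}, whose objective we study, and \citet{Overstall}, who shows that static FIG designs can be non-identifiable.
Neither treats adaptive designs.
Adaptive designs driven by Shannon information behave differently from those studied here: under regularity conditions they are asymptotically $D$-optimal \citep{Kujala}.

Our proofs view ADV design as a bandit problem.
A conflict between small regret and good inference is well known for bandits \citep{Bubeck, Simchi}.
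The exponent $1/2$ is familiar from dynamic pricing, where information is bounded in terms of regret \citep{Broder, Keskin}, and from linear bandits \citep{Banerjee}.
In those problems the reward is external to the goal of learning.
Here the reward is itself a measure of information, and is selected by a critic whose purpose is to prevent degenerate designs.

Regret rates for experiments in stages are studied by \citet{ChengBerry}, \citet{ChengSuBerry} and \citet{Perchet}, and for fully sequential experiments by \citet{Lai}.
We claim no novelty for such rates.
We use the standard method of successive elimination, and adapt a lower bound argument of \citet{Gao}.
Lemma \ref{lem:info} is a version of standard information bounds \citep{Clarke, Kakade}.
Averaged estimates for convex functions, similar to Lemma \ref{lem:convex}, are used in optimal transport \citep{Carlier}.
To remove randomisation we use the coin tossing device of \citet{vonNeumann}.

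\section{Background} \label{sec:background}

\subsection{Model and prior} \label{sec:model}

The experimenter takes observations $y_1, \ldots, y_n$ at design points $x_1, \ldots, x_n \in \X$, to learn about $\theta \in \R^p$.
Throughout $p \ge 2$ and $n \ge 3$.
\begin{enumerate}
\item[A1]
The set $\X \subset \R^p$ is compact and spans $\R^p$.
Given $\theta$, $x_t$ and the past, $y_t$ has density $\exp\{y x_t^T \theta - b(x_t^T \theta)\}$ with respect to a fixed measure on $\R$.
The function $b$ is finite on $\R$, and $w = b'' > 0$.
\item[A2]
The prior has a bounded density, which vanishes outside a closed ball $\Theta$.
\end{enumerate}
Under A1, $w$ is analytic.
Poisson regression has $w(u) = e^u$, logistic regression has $w(u) = e^u/(1+e^u)^2$, and the normal linear model has constant $w$.

We write $C$ and $c$ for positive constants which may change between uses.
These, and the constants in $O(\cdot)$, depend only on the model, $\X$ and the prior unless we say otherwise.
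Expectations are over $\theta$ and the data jointly.
The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$.

\subsection{Designs in stages}

A \emph{$k$-stage design} $\tau$ takes the $n$ observations in $k$ batches, some of which may be empty.
The size and design points of each batch are measurable functions of the earlier observations and a random seed.
The design is \emph{deterministic} if it ignores the seed, and \emph{static} if also $k=1$.
Taking $k=n$ allows every sequential policy.

Let $D$ denote the seed together with the observations.
The score $\sum_t \{y_t - b'(x_t^T\theta)\} x_t$ is a sum of martingale differences.
So the Fisher information of $D$ and its prior expectation are
\[
\mathcal{I}(\theta; \tau) = \E\Big[ \sum_{t=1}^n w(x_t^T \theta) x_t x_t^T \,\Big|\, \theta \Big],
\qquad
\Ibar(\tau) = \E \mathcal{I}(\theta; \tau).
\]

\subsection{Objectives}

\paragraph{The adversarial objective}
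In the game of \citet{PHG} the critic sees $\tau$ and chooses $A$ with $\det A = 1$.
The experimenter's payoff is $\tr[A^T \Ibar(\tau) A]$.
Write $M = AA^T$, and let $\mathcal{M}$ be the set of positive definite matrices with determinant 1.
By the inequality of arithmetic and geometric means, the value of $\tau$ is
\[
\Psi(\tau) = \inf_{M \in \mathcal{M}} \tr[M \Ibar(\tau)] = p \, [\det \Ibar(\tau)]^{1/p}.
\]
Let $\Psi_k$ be the supremum of $\Psi$ over deterministic $k$-stage designs.
We call a $k$-stage design \emph{optimal} if $\Psi(\tau) \ge \Psi_k - 1$.
Optimal designs always exist.
They include every maximiser of $\Psi$ among deterministic $k$-stage designs, and every maximiser among all $k$-stage designs.

\paragraph{Measures of performance}
We judge a design by $\SIG(\tau)$, the mutual information between $\theta$ and $D$, and by $\MSE(\tau) = \E \tr \Sigma$, where $\Sigma$ is the posterior covariance matrix.
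The latter is the smallest prior expected squared error of any estimator.

\section{Theory: adversarial design in stages} \label{sec:theory}

\subsection{Oracle value and regret}

For positive definite $M$ define
\[
r_M(\theta, x) = w(x^T\theta) \, x^T M x, \qquad
V_M(\theta) = \max_{x \in \X} r_M(\theta, x), \qquad
\Phi(M) = \E V_M(\theta),
\]
and $\Delta_M(\theta,x) = V_M(\theta) - r_M(\theta,x)$.
An oracle who knew $\theta$ could earn $n\Phi(M)$ against $M$.
The \emph{regret} of $\tau$ is
\[
R_M(\tau) = n \Phi(M) - \tr[M \Ibar(\tau)] = \E \sum_{t=1}^n \Delta_M(\theta, x_t).
\]
Since $\X$ spans $\R^p$, we have $c\|M\| \le V_M \le C\|M\|$ on $\Theta$.
So $\Phi$ attains a minimum $v > 0$ on $\mathcal{M}$.
Let $M_*$ be any minimiser and write $R(\tau) = R_{M_*}(\tau)$.
Then
\begin{equation} \label{eq:gap}
0 \le R(\tau) \le nv - \Psi(\tau).
\end{equation}

\subsection{Results} \label{sec:results}

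The first result needs the Fisher information to depend on $\theta$.
\begin{enumerate}
\item[A3]
Either (a) $w'$ has no zeros, or (b) $w$ is not constant and $\X$ is a finite union of convex polytopes.
\end{enumerate}
This covers Poisson regression on any compact region, and logistic regression on boxes and finite sets.
The polytopes need not be full dimensional, so an intercept is allowed.

\begin{result} \label{res:tradeoff}
Assume A1--A3. Then every design, with any number of stages, satisfies
\[
\SIG(\tau) \le \frac12 \log n + \frac{p-1}{2} \log[1 + R(\tau)] + C,
\qquad
\MSE(\tau) \ge \frac{c}{1 + R(\tau)}.
\]
By \eqref{eq:gap}, the same holds with $nv - \Psi(\tau)$ in place of $R(\tau)$.
\end{result}

The next result shows how closely the oracle can be approached.
Its second part uses the following assumption, which implies A3.
\begin{enumerate}
\item[A4]
The set $\X$ is finite, and any two of its points are linearly independent.
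The functions $w'$ and $w''$ have no common zero.
\end{enumerate}
This holds for Poisson and logistic regression with an intercept and finitely many candidate points.

\begin{result} \label{res:attain}
Assume A1 and A2, and let $k \ge 2$.
Then $nv - \Psi_k \le C\sqrt n$.
If A4 also holds, then $nv - \Psi_k \le C n^{1/k} (\log n)^3$.
\end{result}

Together these give our main conclusion.

\begin{result} \label{res:main}
Assume A1 and A2.
\begin{enumerate}
\item
Every optimal static design has $\SIG = \frac p2 \log n + O(1)$ and $\MSE \le C/n$.
\item
Under A3, every optimal $k$-stage design with $k \ge 2$ has
\[
\frac12 \log n - C \le \SIG \le \frac{p+1}{4} \log n + C, \qquad \MSE \ge c\, n^{-1/2}.
\]
\item
Under A4, every optimal $k$-stage design with $k \ge 2$ has
\[
\SIG \le \frac12 \Big( 1 + \frac{p-1}{k} \Big) \log n + C \log\log n, \qquad
\MSE \ge \frac{c}{n^{1/k} (\log n)^3}.
\]
In particular $\SIG = \frac12 \log n + O(\log\log n)$ if $k \ge \log n$.
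\end{enumerate}
\end{result}

\subsection{Properties of optimal adaptive designs}

\paragraph{The objective strongly prefers the worse designs}
Under A1--A3, any design with $\MSE \le C/n$ has $\Psi \le n(v - c)$ for large $n$, by Result \ref{res:tradeoff}.
Two stages achieve $nv - O(\sqrt n)$.
So designs which estimate $\theta$ at the usual rate lose a fixed fraction of the ADV value.

\paragraph{Approximate optimisation}
Under A1--A3, if $\Psi(\tau) \ge (1-\varepsilon)\Psi_2$ then Results \ref{res:tradeoff} and \ref{res:attain} give
\[
\SIG(\tau) \le \frac p2 \log n - \frac{p-1}{2} \log \frac{1}{\varepsilon + n^{-1/2}} + C.
\]
Thus the loss does not depend on finding an exact optimum.
The better a policy is trained, the lower this ceiling becomes.

\paragraph{Prior information}
If the payoff is based on the Hyv\"arinen entropy of the posterior, rather than on its change from the prior, then $\Ibar(\tau)$ should be replaced by $\Ibar(\tau) + P$, where $P$ is the Fisher information of the prior.
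(The term $\tr[A^T P A]$ depends on $A$, although the proof of Result 5 in \citealp{PHG} treats it as constant.)
Provided $P$ is finite, this does not affect our conclusions.
A design that is optimal for the modified objective has $\tr[M_* \Ibar(\tau)] \ge \Psi_k - 1 - \tr[M_* P]$, so its regret bound changes only by a constant.
Our proofs for $k \ge 2$ use optimality only through this bound.

\paragraph{The normal linear model}
Assumption A3 cannot simply be dropped.
If $w$ is constant then, by the equivalence theorem of \citet{KW}, rounding an approximate $D$-optimal design gives a static design with $nv - \Psi = O(1)$.
This has $\MSE = O(1/n)$.

\section{Regression examples} \label{sec:regression}

To approach the oracle, a design must learn where the best design point lies.
In the following examples this forces exactly as much learning as Result \ref{res:main} permits.

\paragraph{Poisson regression on a ball}
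Let $w(u) = e^u$ and let $\X$ be the unit ball in $\R^p$.
Let the prior density be bounded, rotation invariant and supported on $1 \le |\theta| \le 2$.

\paragraph{Logistic dose--response}
Let $\theta = (\alpha, \beta)^T$, and let the log odds of a response at dose $z \in [-L, L]$ be $\alpha + \beta z$.
Let the prior density be bounded, with compact support in $\{\beta > 0\}$.
We require $L \ge L_0$, where $L_0$ depends only on that support.

\begin{result} \label{res:regression}
Let $\tau$ be any optimal $k$-stage design with $k \ge 2$.
\begin{enumerate}
\item
For Poisson regression on a ball, $\SIG(\tau) = \frac{p+1}{4} \log n + O(1)$ and $c n^{-1/2} \le \MSE(\tau) \le C n^{-1/2}$.
\item
For logistic dose--response, $\SIG(\tau) = \frac34 \log n + O(1)$.
\end{enumerate}
\end{result}

So for dose--response, letting the ADV design adapt loses a quarter of the information gained by the static ADV design, to leading order.

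\section{Poisson model illustration} \label{sec:poisson}

\citet{PHG} illustrate the critic by dividing observation time between two Poisson streams.
There FIG ignores one stream, while ADV and SIG both divide the time equally.
We consider this model with $p$ streams, and a variant which satisfies A1, A2 and A4.

\paragraph{Model P1}
The parameters $\theta_1, \ldots, \theta_p$ have independent $Gamma(2,1)$ priors.
Observing stream $i$ for time $t$ gives a $Poisson(t \omega_i \theta_i)$ count, where $\omega_i > 0$ is known.
Each stage assigns a non-negative time to each stream, and the total time is $n$.
The original example has $p=2$, with time rescaled to total 1.
We define $\Psi$ and optimality as in Section \ref{sec:background}.

\paragraph{Model P2}
This is Poisson regression where $\X$ consists of the $p$ coordinate vectors and the prior is uniform on $[0,2]^p$.

\begin{result} \label{res:poisson}
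In models P1 and P2, optimal static designs have $\SIG = \frac p2 \log n + O(1)$.
For each fixed $k \ge 2$, every optimal $k$-stage design has
\[
\SIG = \frac12 \Big( 1 + \frac{p-1}{k} \Big) \log n + O(\log\log n),
\]
where the constant may depend on $k$.
For $k \ge \log n$, every optimal $k$-stage design has $\SIG = \frac12 \log n + O(\log\log n)$, with a constant independent of $k$.
\end{result}

In the original two-stream example, the coefficients of $\log n$ for one, two, three and four stages are therefore $1$, $3/4$, $2/3$ and $5/8$.
They decrease to $1/2$, the coefficient of the FIG design which never observes the second stream.

\section{Discussion} \label{sec:discussion}

In the models covered by A1--A3, the adversarial approach has the best possible information rate for static designs, and loses it with any number of stages above one.
We therefore advise against using the determinant of the prior expected Fisher information to train adaptive policies for them.

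The failure comes from averaging over experiments before taking the determinant.
Posterior calculations are not needed to avoid it.
By Lemma \ref{lem:info}, under A1 and A2 the quantity
\[
\frac12 \E \log\det \Big[ I + \sum_{t=1}^n w(x_t^T\theta) x_t x_t^T \Big]
\]
is within a constant of $\SIG(\tau)$ for every design, so its maximisers gain $\frac p2 \log n + O(1)$ nats.
Rewards of this kind are used by \citet{Treloar}.

\subsection{Limitations and future research}

\paragraph{Nonlinear regression}
The proof of Result \ref{res:tradeoff} uses the fact that $\nabla_\theta r_M(\theta, x)$ is parallel to $x$.
It does not cover general nonlinear regression, such as the pharmacokinetic model of \citet{PHG}.

\paragraph{Sample size}
We have not tracked constants.
For a narrow prior the Fisher information varies little with $\theta$, and the loss may appear only for large $n$.

\paragraph{Other games}
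Our results concern a single game played over the whole experiment.
They do not cover playing a new static game after each posterior update.
One could also give the critic more freedom, but no objective depending only on the function $\mathcal{I}(\cdot\,; \tau)$ can detect all degenerate designs.
A static design shares this function with the design that draws one of its $n$ points at random and repeats it $n$ times.
Which such objectives strictly prefer degenerate designs, as ADV does, remains open.

\appendix

\section{Technical lemmas}

Let $G = \sum_t x_t x_t^T$, with eigenvalues $\lambda_1 \ge \cdots \ge \lambda_p$.
Inequalities between symmetric matrices are in the positive semi-definite order.
By adjusting constants, we may assume throughout that $n$ is large.

\subsection{Information and the realised design}

\begin{lemma} \label{lem:info}
Assume A1 and A2. For every design:
\begin{enumerate}
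\item[(i)] $\E \tr[(I+G)\Sigma] \le C$.
\item[(ii)] $\SIG \ge \frac12 \E \log\det W - \frac12 \E \tr[W\Sigma] - C$ for every bounded matrix function $W = W(D) \ge I$.
\item[(iii)] $|\SIG - \frac12 \E \log\det(I+G)| \le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $\theta$, the data $D$ have density $e^{-U(\theta)}$ with respect to a measure not depending on $\theta$, where $U(\theta) = \sum_t \{ b(x_t^T\theta) - y_t x_t^T \theta \}$.
Let $\Theta^+$ be the set of points within distance 1 of $\Theta$.
On $\Theta^+$ we have $cG \le \nabla^2 U \le CG$.

(i) Let $\hat\theta$ minimise $U$ over $\Theta$.
For $\theta \in \Theta$ we have $(\theta - \hat\theta)^T \nabla U(\hat\theta) \ge 0$, so
\begin{equation} \label{eq:strong}
c\, (\theta - \hat\theta)^T G (\theta - \hat\theta) \le (\theta - \hat\theta)^T \nabla U(\theta).
\end{equation}
The vector field $(\theta - \hat\theta) e^{-U(\theta)}$ has non-negative flux out of the convex set $\Theta$.
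By the divergence theorem, $\int_\Theta (\theta - \hat\theta)^T \nabla U \, e^{-U} \le p \int_\Theta e^{-U}$.
So under the uniform prior on $\Theta$, the right hand side of \eqref{eq:strong} has posterior mean at most $p$.
The actual prior is at most $C$ times the uniform one, and $\Theta$ is bounded.
Hence $\E (\theta - \hat\theta)^T (I+G) (\theta - \hat\theta) \le C$.
Replacing $\hat\theta$ by the posterior mean can only reduce this expectation.

(ii) The prior entropy is finite by A2.
The posterior entropy is at most its cross entropy with the normal density having the same mean and precision $W$.
This cross entropy is $\frac p2 \log 2\pi - \frac12 \log\det W + \frac12 \tr[W\Sigma]$.

(iii) The lower bound follows from (i) and (ii).
For the upper bound let $Q(D)$ be the average of $e^{-U}$ over $\Theta^+$.
This is a probability density for $D$.
Since Kullback--Leibler divergence is non-negative, $\SIG \le \E \log[e^{-U(\theta)}/Q(D)]$.
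The ellipsoid $\mathcal{E} = \{z : z^T (I+G) z \le 1\}$ is symmetric and lies in the unit ball.
On it, $U(\theta + z) \le U(\theta) + z^T \nabla U(\theta) + C$.
Jensen's inequality now gives
\[
Q(D) \ge c \int_{\mathcal{E}} e^{-U(\theta+z)} dz \ge c\, e^{-U(\theta)} \det(I+G)^{-1/2}. \qedhere
\]
\end{proof}

\subsection{Regularity of the oracle reward}

The quantities $r_M, V_M, \Delta_M$ scale linearly with $M$.
In this subsection we take $\|M\| = 1$ and drop the subscript.
Gradients are with respect to $\theta$.
Fix a cube containing all points within distance $\sqrt p + 1$ of $\Theta$.
On it, the gradients and Hessians of the functions $r(\cdot, x)$ are bounded by a constant $\Lambda$, independent of $x$ and $M$.
So $F(\theta) = V(\theta) + \Lambda |\theta|^2/2$ is convex and Lipschitz there, and $V$ is differentiable almost everywhere.

\begin{lemma} \label{lem:convex}
Assume A1 and A2.
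There are functions $S_\rho \ge 0$, for $0 < \rho \le 1$, with the following properties, where constants do not depend on $M$.
\begin{enumerate}
\item[(i)] If $V$ is differentiable at $\theta \in \Theta$ and $|z| \le \rho$, then
\[
-\Lambda |z|^2/2 \le V(\theta + z) - V(\theta) - z^T \nabla V(\theta) \le S_\rho(\theta).
\]
\item[(ii)] $\E S_\rho(\theta) \le C \rho^2$.
\item[(iii)] $K(\theta) = \sup_\rho S_\rho(\theta)/\rho^2$ satisfies $\Pr(K > t) \le C/t$ for all $t>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a = \sqrt p\, \rho$, let $e_i$ be the coordinate vectors, and put
\[
S_\rho(\theta) = \sum_{i=1}^p \{ F(\theta + a e_i) + F(\theta - a e_i) - 2F(\theta) \}.
\]
The function $z \mapsto F(\theta+z) - F(\theta) - z^T \nabla F(\theta)$ is convex and non-negative.
Its values at the points $\pm a e_i$ sum to $S_\rho(\theta)$, and the convex hull of these points contains the ball $|z| \le \rho$.
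So on that ball it lies between $0$ and $S_\rho(\theta)$.
Subtracting $\Lambda|z|^2/2$ gives (i).

On each line through the cube parallel to $e_i$, the second derivative of $F$ is a positive measure $\nu$ of mass at most $C$.
The $i$th term of $S_\rho(\theta)$ equals
\[
\int (a - |s - \theta_i|)_+ \, d\nu(s) \le a \, \nu((\theta_i - a, \theta_i + a)).
\]
Its integral over $\theta_i$ is at most $Ca^2$.
The Hardy--Littlewood inequality \citep[Theorem 7.4]{Rudin} states that the set of $s$ with $\sup_a \nu((s-a,s+a))/(2a) > t$ has length at most $3\nu(\R)/t$.
Integrating over the other coordinates and using A2 gives (ii) and (iii).
\end{proof}

\begin{lemma} \label{lem:gradient}
Assume A1--A3 and fix a positive definite $M$.
Then $\E \log(1 + |\nabla V(\theta)|^{-2}) < \infty$.
\end{lemma}

\begin{proof}
Here constants may depend on $M$.
Write $q(x) = x^T M x$.
Let $V$ be differentiable at $\theta \in \Theta$, and let $x$ maximise $r(\theta, \cdot)$.
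Then $V - r(\cdot, x)$ is minimised at $\theta$, so $\nabla V(\theta) = w'(x^T\theta) q(x) x$.
Since $V \ge c$, both $q(x)$ and $|x|$ are at least $c$.
Thus $|\nabla V(\theta)| \ge c |w'(x^T\theta)|$, which settles case (a) of A3.

In case (b), take a polytope containing a maximiser, and slice it by the hyperplane through that maximiser orthogonal to $\theta$.
On the slice $r(\theta, \cdot)$ is a positive multiple of the convex function $q$, so it is maximised at an extreme point.
We may therefore take $x$ to be a vertex of the polytope or an interior point of an edge.

In the latter case let $x_0$ minimise $q$ on the line containing the edge, and write $x = x_0 + sd$ for a unit vector $d$ along it.
Then $q(x) = q(x_0) + s^2 q(d)$, and stationarity in $s$ gives
\[
w'(x^T\theta) (d^T\theta) q(x) + 2 s\, q(d)\, w(x^T\theta) = 0.
\]
Hence $|x - x_0| \le C|w'(x^T\theta)|$.
If $x_0 = 0$, this gives $|w'(x^T\theta)| \ge c$.
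Otherwise, as $w'$ is locally Lipschitz, it gives $|w'(x_0^T\theta)| \le C |w'(x^T\theta)|$.

So there is a finite set $\X_0$ of non-zero vectors such that, for almost every $\theta \in \Theta$,
\[
|\nabla V(\theta)| \ge c \min\Big\{ 1, \min_{x_0 \in \X_0} |w'(x_0^T\theta)| \Big\}.
\]
Each $x_0^T\theta$ has a bounded density with bounded support.
Also $\log|w'|$ is locally integrable, since $w'$ is analytic and not identically zero.
The claim follows.
\end{proof}

\section{Proofs}

\subsection{Proof of Result \ref{res:tradeoff}}

Take $M = M_*/\|M_*\|$ and drop the subscript.

\subsubsection{Part 1: Points with small regret are nearly parallel}

For almost every $\theta \in \Theta$, the gradient $\nabla V(\theta)$ exists and is non-zero, and $K(\theta)$ is finite.
Fix such a $\theta$ and any $x \in \X$.
Put $g = \nabla r(\theta, x) - \nabla V(\theta)$, so $|g| \le 2\Lambda$, and put $K' = K(\theta) + \Lambda$.
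For $|z| \le 1$, Lemma \ref{lem:convex} gives
\[
r(\theta, x) + z^T \nabla r(\theta, x) - \Lambda|z|^2/2
\le V(\theta + z)
\le V(\theta) + z^T \nabla V(\theta) + K(\theta)|z|^2.
\]
So $z^T g \le \Delta(\theta, x) + K'|z|^2$.
Taking $z = g/(2K')$ gives $|g|^2 \le 4K' \Delta(\theta, x)$.

The vector $\nabla r(\theta, x)$ is a scalar multiple of $x$.
So if $x \ne 0$, the sine of the angle between $x$ and $\nabla V(\theta)$ is at most $|g|/|\nabla V(\theta)|$.
Let $\Pi$ be the projection onto the orthogonal complement of $\nabla V(\theta)$.
We have shown that, for all $x \in \X$,
\[
|\Pi x|^2 \le Z(\theta) \Delta(\theta, x),
\qquad \text{where } Z(\theta) = \frac{C \{K(\theta) + \Lambda\}}{|\nabla V(\theta)|^2}.
\]
By Lemmas \ref{lem:convex}(iii) and \ref{lem:gradient}, $\E \log(1+Z) \le C$.

\subsubsection{Part 2: Conclusion}

The Courant--Fischer theorem gives $\lambda_2 \le \tr[\Pi G \Pi] \le Z(\theta) \sum_t \Delta(\theta, x_t)$.
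Using $1 + ab \le (1+a)(1+b)$ for $a,b \ge 0$, and then Jensen's inequality,
\begin{equation} \label{eq:lambda2}
\E \log(1 + \lambda_2) \le \log[1 + R(\tau)] + C.
\end{equation}
Since $\lambda_1 \le Cn$, Lemma \ref{lem:info}(iii) gives the bound on $\SIG$.

Now let $m = \MSE(\tau)$, which is positive as the posterior has a density.
The matrix $W = I + G + I/m$ has $\E \tr[W\Sigma] \le C$ by Lemma \ref{lem:info}(i).
So parts (ii) and (iii) of that lemma give
\[
\E \log(1+\lambda_1) + (p-1) \log(1/m) \le \E \log\det W \le \E \log\det(I+G) + C.
\]
With \eqref{eq:lambda2}, this gives $\log(1/m) \le \log[1 + R(\tau)] + C$.

\subsection{Proof of Result \ref{res:attain}} \label{sec:proofattain}

Parts 1 and 2 construct deterministic designs $\tau_M$, whose first stage does not depend on $M$, such that
\begin{equation} \label{eq:family}
R_M(\tau_M) \le B_n \|M\| \quad \text{for all positive definite } M.
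\end{equation}
Part 1 has $B_n = C\sqrt n$ and Part 2 has $B_n = C n^{1/k} (\log n)^3$.
In both we may take $\|M\| = 1$ and drop the subscript.
Part 3 combines the designs $\tau_M$ into one with a large determinant.

\subsubsection{Part 1: Two stages}

In the first stage take $m = \lceil \sqrt n \rceil$ observations at each of $p$ fixed linearly independent points.
Let $\hat\theta$ maximise their likelihood over $\Theta$.
Take all remaining observations at a measurably chosen maximiser $\hat x$ of $r(\hat\theta, \cdot)$.

Put $z = \hat\theta - \theta$.
Applying \eqref{eq:strong} to the first stage gives $|z| \le C|\nabla U(\theta)|/m$.
Given $\theta$, the vector $\nabla U(\theta)$ is a sum of $pm$ independent centred terms with bounded fourth moments.
So $\Pr(|z| > t \mid \theta) \le C/(m^2 t^4)$ for all $\theta \in \Theta$.

If $|z| \le \rho \le 1/2$, the Hessian bound gives
\begin{align*}
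r(\theta, \hat x) &\ge 2r(\theta+z, \hat x) - r(\theta + 2z, \hat x) - \Lambda\rho^2 \\
&\ge 2V(\theta+z) - V(\theta+2z) - \Lambda\rho^2.
\end{align*}
By Lemma \ref{lem:convex}(i) it follows that $\Delta(\theta, \hat x) \le S_{2\rho}(\theta) + 2\Lambda\rho^2$ for almost every $\theta$.
When $|z| \le 1/4$, apply this with the smallest $\rho = 2^j m^{-1/2}$, $j \ge 0$, that is at least $|z|$.
Given $\theta$, index $j$ is used with probability at most $C 16^{-j}$.
So Lemma \ref{lem:convex}(ii) gives
\[
\E \Delta(\theta, \hat x) \le C \sum_{j \ge 0} \frac{4^j}{m} 16^{-j} + C \Pr(|z| > 1/4) \le \frac Cm.
\]
The regret is at most $C(m + n/m) \le C\sqrt n$.

\subsubsection{Part 2: Finite design regions}

Assume A4.
First we show that, for all $x \in \X$ and $s \ge n^{-1/2}$,
\begin{equation} \label{eq:margin}
\Pr(0 < \Delta(\theta, x) \le s) \le C s \log n.
\end{equation}
We may assume $s$ is below a small constant.
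On this event some $x' \ne x$ is a maximiser, so $x'^T M x' \ge c$ and
\[
|w(u') - \gamma w(u)| \le C_1 s,
\qquad \text{where } u = x^T\theta,\ u' = x'^T\theta,\ \gamma = \frac{x^T M x}{x'^T M x'},
\]
for a constant $C_1$.
Fix $x'$.
Since $s$ is small, this is impossible unless $c \le \gamma \le C$.
By A2 and A4, $(u, u')$ has a bounded density with bounded support.
So up to a constant factor we may take $u, u'$ independent and uniform on a fixed compact interval.

On that interval $w$ has finitely many critical points, all non-degenerate.
Let $\mathcal{A}$ consist of zero and the critical values.
Then $w'(u)^2 \ge c \operatorname{dist}(w(u), \mathcal{A})$, so $w(u)$ has density at most $C \operatorname{dist}(\cdot, \mathcal{A})^{-1/2}$.
Cut the real line into cells of length $C_1 s$.
For $w(u')$, and likewise for $\gamma w(u)$, the squared cell probabilities sum to at most $C \sum_{1 \le i \le C/s} s/i \le C s \log n$.
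The two variables must lie in equal or adjacent cells, so the Cauchy--Schwarz inequality gives \eqref{eq:margin}.

Now we define the design.
We may assume $k \le \lceil \log n \rceil$, since using only $\lceil \log n \rceil$ stages increases $n^{1/k}$ by a factor of at most $e$.
Initially all points are active.
Stage $j$ takes $m_j = \lceil n^{j/k} \rceil$ observations at each active point, and the design stops when $n$ observations have been taken.
After stage $j$, estimate $x^T\theta$ for each active $x$ from that stage's observations at $x$, by maximum likelihood over its possible range.
By the Chernoff bound, the error exceeds $t$ with probability at most $2e^{-c m_j t^2}$.
Substitute these estimates into $r(\theta, x)$, and let $s_j = C (\log n / m_j)^{1/2}$ with $C$ large.
Given $\theta$, with probability at least $1 - 1/n$, every such estimate in every stage $j$ is within $s_j$ of $r(\theta,x)$.

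After stage $j$, deactivate any point whose estimate is more than $2s_j$ below the largest.
On the event above a maximiser always stays active, and every point active after stage $j$ has $\Delta(\theta, x) \le 4s_j$.
By \eqref{eq:margin}, the regret is at most
\[
C + C m_1 + C \sum_{j=1}^{k-1} m_{j+1} s_j^2 \log n \le C n^{1/k} (\log n)^3.
\]

\subsubsection{Part 3: From regret to the determinant}

We set aside $O(\log n)$ first-stage observations for use below, and apply \eqref{eq:family} to the remaining $n'$.
We may assume $n' > CB_n$, as otherwise the result is trivial.
Since $\|M\| \le C\Phi(M)$, every $M \in \mathcal{M}$ satisfies
\[
\tr[M \Ibar(\tau_M)] \ge (n' - CB_n) \Phi(M) \ge (n' - CB_n) v.
\]
Let $S$ maximise $\det(S + I)$ over the closed convex hull of the matrices $\Ibar(\tau_M)$.
Take $M = [\det(S+I)]^{1/p} (S+I)^{-1} \in \mathcal{M}$.
The first order condition is that $\tr[MS'] \le \tr[MS]$ for every $S'$ in the hull.
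Hence
\[
p [\det(S+I)]^{1/p} = \tr[M(S+I)] \ge \tr[M \Ibar(\tau_M)] \ge (n' - CB_n) v \ge nv - CB_n.
\]
It remains to find a deterministic design, with the same number of stages, having $\Ibar \ge S + I$.

By Carath\'eodory's theorem, $S$ is within distance 1 of a convex combination $\sum_j \kappa_j \Ibar(\tau_{M_j})$ with at most $p^2+1$ terms.
In the first stage take $\lceil C \log n \rceil$ extra pairs of observations at one fixed point.
For every $\theta \in \Theta$, each pair is unequal with probability at least $c$, and the orders of the unequal pairs are independent fair bits.
For large $C$, Hoeffding's inequality shows that there are at least $\lceil \log_2 n \rceil$ bits with probability at least $1 - 1/n$.
So some function $J$ of the pairs has $|\Pr(J = j \mid \theta) - \kappa_j| \le 2/n$ for all $j$ and $\theta$.

Run $\tau_{M_J}$ on the $n'$ other observations.
This is possible because these designs share their first stage.
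Given $\theta$, the pairs are independent of the data used by each $\tau_{M_j}$, and $\|\mathcal{I}(\theta; \tau_{M_j})\| \le Cn$.
So the $n'$ observations contribute at least $S - C_2 I$ to $\Ibar$, for a constant $C_2$.
A bounded number of further first-stage observations at spanning points contribute at least $(C_2 + 1) I$.
This gives $\Ibar \ge S + I$, as required.

\subsection{Proof of Result \ref{res:main}}

For a static design, $cG \le \Ibar \le CG$.
Dividing the observations evenly between $p$ linearly independent points shows that $\Psi_1 \ge cn$.
So an optimal static design has $\det G \ge cn^p$.
As $\lambda_1 \le Cn$, all eigenvalues of $G$ have order $n$, and the first statement follows from Lemma \ref{lem:info}.

An optimal $k$-stage design has $R(\tau) \le nv - \Psi_k + 1$ by \eqref{eq:gap}.
So Results \ref{res:tradeoff} and \ref{res:attain} give everything else except the lower bound on $\SIG$.
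For this, note that
\[
\tr G \ge c \sum_t r_{M_*}(\theta, x_t) = c \Big\{ n V_{M_*}(\theta) - \sum_t \Delta_{M_*}(\theta, x_t) \Big\}.
\]
Since $R(\tau) \le C\sqrt n$, Markov's inequality gives $\lambda_1 \ge cn$ with probability at least $1 - Cn^{-1/2}$.
Lemma \ref{lem:info}(iii) then gives $\SIG \ge \frac12 \log n - C$.

\subsection{Proof of Result \ref{res:regression}}

Both examples satisfy A1--A3.
By Result \ref{res:main}, we need only bound $\SIG$ below and, in the first example, $\MSE$ above.
We use $R(\tau) \le C\sqrt n$.

\subsubsection{Part 1: Poisson regression on a ball}

Let $d = \theta/|\theta|$.
By rotation invariance, every $M \in \mathcal{M}$ has
\[
\Phi(M) \ge \E[e^{|\theta|} d^T M d] = \frac{\tr M}{p} \E e^{|\theta|} \ge \E e^{|\theta|} = \Phi(I).
\]
So we may take $M_* = I$.
For $|x| \le 1$,
\[
\Delta_I(\theta, x) \ge e^{|\theta|} - e^{x^T\theta} \ge c(1 - x^T d) \ge \tfrac c2 |x - d|^2.
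\]
Hence the mean design point $\bar x$ satisfies $\E|\bar x - d|^2 \le Cn^{-1/2}$.

Let $\Pi$ be an orthogonal projection of rank $p-1$, depending on $D$, with $\Pi \bar x = 0$.
Then $\E \tr[\Pi\Sigma] \le \E|\Pi\theta|^2 \le 4\E|d - \bar x|^2 \le Cn^{-1/2}$.
With Lemma \ref{lem:info}(i), this shows that $W = I + G + \sqrt n\, \Pi$ has $\E\tr[W\Sigma] \le C$.

We have $G \ge n \bar x \bar x^T$.
So when $|\bar x| \ge 1/2$, both $\det W \ge c n^{(p+1)/2}$ and $W \ge c\sqrt n\, I$.
The complementary event has probability at most $Cn^{-1/2}$, and on it $W \ge I$ and $\tr\Sigma \le C$.
Thus $\MSE \le Cn^{-1/2}$, and Lemma \ref{lem:info}(ii) gives $\SIG \ge \frac{p+1}{4}\log n - C$.

\subsubsection{Part 2: Logistic dose--response}

Write $q(z) = (1,z) M_* (1,z)^T$ and $r(\theta, z) = w(\alpha + \beta z) q(z)$ for $z \in \R$.
On the support of the prior, $w(\alpha + \beta z)(1 + z^2) \to 0$ uniformly as $|z| \to \infty$.
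Also $V_{M_*} \ge c\|M_*\|$ with $c$ independent of $L \ge 1$.
So there is $L_0$ such that, for $L \ge L_0$, the function $V_{M_*}(\theta) - r(\theta, \cdot)$ is non-negative on all of $\R$.
Its second derivative is bounded, so $|\partial_z r|^2 \le C \{V_{M_*}(\theta) - r\}$.

Let $z_t$ be the doses, $u_t = \alpha + \beta z_t$ and $\ell(u) = w'(u)/w(u) = -\tanh(u/2)$.
Define
\[
F_t = \partial_z \log r(\theta, z_t) = \beta \ell(u_t) + q'(z_t)/q(z_t).
\]
Since $r \ge c$ for $|z| \le L$, the regret bound gives $\E \sum_t F_t^2 \le C\sqrt n$.

Let $\bar u_t = \E[u_t \mid D]$ and $a = n^{-1} \sum_t \ell(\bar u_t)^2$.
Lemma \ref{lem:info}(i) gives $\E \sum_t (u_t - \bar u_t)^2 \le C$.
Given $D$, only $\beta$ is random in $\beta\ell(\bar u_t) + q'(z_t)/q(z_t)$.
As $\ell$ is Lipschitz,
\[
\E[n a \Sigma_{22}] \le \E \sum_t \{ \beta \ell(\bar u_t) + q'(z_t)/q(z_t) \}^2 \le C\sqrt n.
\]
So $W = I + G + \diag(0, \sqrt n\, a)$ has $\E\tr[W\Sigma] \le C$.
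Since $G_{11} = n$, we have $\det W \ge n(1 + \sqrt n\, a)$.
By Lemma \ref{lem:info}(ii), it remains to show that $\E\log(1 + \sqrt n\, a) \ge \frac12 \log n - C$.

Let $z_0$ minimise the quadratic $q$ over $\R$.
Then $|z_t - z_0| \le C|q'(z_t)/q(z_t)|$ and $|u_t| \le C|\ell(u_t)|$, so
\[
|\alpha + \beta z_0| \le |u_t| + C|z_t - z_0| \le C \{ |\ell(\bar u_t)| + |u_t - \bar u_t| + |F_t| \}.
\]
Squaring and averaging over $t$ gives $(\alpha + \beta z_0)^2 \le C(a + \xi)$, where $\xi \ge 0$ and $\E\xi \le Cn^{-1/2}$.
Therefore
\[
\sqrt n\, (\alpha + \beta z_0)^2 \le C (1 + \sqrt n\, a)(1 + \sqrt n\, \xi).
\]
Take logarithms and expectations.
The claim follows because $\alpha + \beta z_0$ has a bounded density, and $\E\log(1 + \sqrt n\, \xi) \le C$.

\subsection{Proof of Result \ref{res:poisson}}

Let $T_i$ be the total time given to stream $i$.
In P2 this is the number of observations at the $i$th coordinate vector.
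For P2, Result \ref{res:main} gives everything except the lower bound for fixed $k$.
Parts 2 and 3 below treat P1, while Parts 1 and 4 treat both models.

\subsubsection{Part 1: Information gain}

In both models,
\begin{equation} \label{eq:sigT}
\SIG = \frac12 \sum_{i=1}^p \E \log(1 + T_i) + O(1).
\end{equation}
For P2 this is Lemma \ref{lem:info}(iii).
For P1 the posteriors are independent gamma distributions, with shapes $\alpha_i \ge 2$ and rates $\beta_i = 1 + \omega_i T_i$.
By Stirling's formula, the $i$th has entropy $\frac12 \log\alpha_i - \log\beta_i + O(1)$, and $\E[\log\theta_i \mid D] = \log\alpha_i - \log\beta_i + O(1)$.
So its entropy is $-\frac12\log\beta_i + \frac12 \E[\log\theta_i \mid D] + O(1)$.
Taking expectations gives \eqref{eq:sigT}.

Some $T_i$ is at least $n/p$, so every design has $\SIG \ge \frac12 \log n - C$.

\subsubsection{Part 2: The determinant and regret}

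In P1, $\Ibar = \diag(\omega_i a_i)$ where $a_i = \E[T_i/\theta_i]$.
So $\Psi = \bar\omega p (\prod_i a_i)^{1/p}$, where $\bar\omega$ is the geometric mean of the $\omega_i$.
A static design has $a_i = T_i$.
If it is optimal then every $T_i \ge cn$, and \eqref{eq:sigT} gives the static claim.

Let $\theta_{(1)} < \theta_{(2)}$ be the two smallest parameters, and $i^*$ the index of the smallest.
Put
\[
\mu = \E[1/\theta_{(1)}], \qquad \Delta_i = 1/\theta_{(1)} - 1/\theta_i, \qquad R = \E \sum_i T_i \Delta_i = n\mu - \sum_i a_i.
\]
We claim that every design satisfies
\begin{equation} \label{eq:twosided}
R \le n\mu - \Psi/\bar\omega \le CR.
\end{equation}
The middle term equals $R + g(a)$, where $g(a) = \sum_i a_i - p(\prod_i a_i)^{1/p} \ge 0$.
This gives the first inequality.

For the second let $H = \E[(n - T_{i^*})/\theta_{(1)}]$.
By symmetry $\E[1\{i^* = i\}/\theta_i] = \mu/p$, so $|a_i - n\mu/p| \le H$.
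The function $g$ and its gradient vanish when all $a_i = n\mu/p$, and its Hessian is $O(1/n)$ when all $|a_i - n\mu/p| \le n\mu/(2p)$.
Also $g(a) \le n\mu$ always.
Thus $g(a) \le CH^2/n$.

Let $\eta = 1 - \theta_{(1)}/\theta_{(2)}$, so that $\Delta_i \ge \eta/\theta_{(1)}$ for $i \ne i^*$.
The prior density of $\theta_i$ divided by $\theta_i$ is at most 1, so for $s>0$
\[
\E \frac{1\{\eta \le s\}}{\theta_{(1)}}
\le \sum_{i \ne j} \E \frac{1\{(1-s)\theta_j \le \theta_i \le \theta_j\}}{\theta_i}
\le \sum_{i \ne j} s \E\theta_j \le Cs.
\]
Hence $H \le Cns + R/s$ for all $s > 0$.
So $H^2 \le CnR$, which proves \eqref{eq:twosided}.

\subsubsection{Part 3: Upper bound}

We use elimination as in Appendix \ref{sec:proofattain}, again taking $k \le \lceil \log n \rceil$.
Stage $j$ gives time $m_j = n^{j/k}$ to each active stream, and the design stops at total time $n$.
Estimate $\sqrt{\theta_i}$ by $\{Y/(\omega_i m_j)\}^{1/2}$, where $Y$ is that stage's count.
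For $Y \sim Poisson(\lambda)$ we have $\Pr(|\sqrt Y - \sqrt\lambda| > t) \le 2e^{-t^2}$, by the Chernoff bound and the inequality $y\log(y/\lambda) - y + \lambda \ge (\sqrt y - \sqrt\lambda)^2$.
So for every $\theta$, with probability at least $1 - 1/n$, all errors in every stage $j$ are at most $s_j = C(\log n/m_j)^{1/2}$.

Deactivate any stream whose estimate exceeds the smallest by more than $2s_j$.
On the event above, streams active after stage $j$ have $\sqrt{\theta_i} - \sqrt{\theta_{(1)}} \le 4s_j$.
Since $\sqrt{\theta_i}$ has density $2u^3 e^{-u^2}$ on $u>0$,
\begin{align*}
&\E\big[ \Delta_i 1\{ \sqrt{\theta_i} - \sqrt{\theta_{(1)}} \le s \} \big] \\
&\qquad \le C \iint_{u,u' > 0,\, |u - u'| \le s} u u' (u + u') |u - u'| e^{-u^2 - u'^2} du\, du' \le Cs^2.
\end{align*}
This design therefore has $R \le \mu + p m_1 \mu + C\sum_{j<k} m_{j+1} s_j^2 \le Cn^{1/k}(\log n)^2$.
By \eqref{eq:twosided}, every optimal $k$-stage design also has $R \le Cn^{1/k}(\log n)^2$.

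Let $\Delta_{\min} = \min_{i \ne i^*} \Delta_i$.
The variables $1/\theta_i$ are independent with bounded densities, so $\E\log(1 + 1/\Delta_{\min}) < \infty$.
For $i \ne i^*$ we have $T_i \le \sum_j T_j \Delta_j / \Delta_{\min}$.
By \eqref{eq:sigT} and Jensen's inequality,
\[
\SIG \le \frac12 \log n + \frac{p-1}{2}\log(1+R) + C.
\]
This proves the upper bounds, with constants independent of $k$.
Together with Part 1 it settles the case $k \ge \log n$.

\subsubsection{Part 4: Lower bound}

Fix $k \ge 2$, and allow constants to depend on $k$.
We show that the first stage must give substantial time to every stream.

In P2, symmetry gives $\Phi(M) \ge (\tr M/p) \E\max_i e^{\theta_i} \ge \Phi(I)$ for $M \in \mathcal{M}$.
So we may take $M_* = I$, and $R = \E\sum_i T_i\Delta_i$ with $\Delta_i = \max_j e^{\theta_j} - e^{\theta_i}$.
Put $\phi_i = \theta_i$ in P1, and put $\phi_i = e^{\theta_i}$ and $\omega_i = 1$ in P2.
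In both models the counts can be realised as increments of independent Poisson processes with rates $\omega_i\phi_i$.
On $[1,4]^p$ the prior density of $\phi$ is bounded below, and $\Delta_i \ge c|\phi_i - \phi_{i^*}|$, where $i^*$ is the best stream.
Optimal designs have $R \le Cn^{1/k}(\log n)^3$.

First consider any deterministic $k$-stage design.
Let $m - 1$ be the least time it gives to a stream in the first stage, say to stream 1.
Put $\rho = \{n/(2m)\}^{1/(k-1)}$.
We claim that
\begin{equation} \label{eq:rho}
\rho \le C(1 + R).
\end{equation}
We may assume $\rho \ge 1$.
Let $N_j$ be the total time on stream 1 after stage $j$, and let $l_j = m\rho^{j-1}$.
Then $N_1 \le l_1$ and $l_k = n/2$.
The following $k$ events partition the sample space:
\begin{align*}
E_j &= \{ N_i \le l_i \text{ for } i \le j, \text{ and } N_{j+1} > l_{j+1} \}, \qquad 1 \le j < k, \\
E_k &= \{ N_i \le l_i \text{ for } i \le k \}.
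\end{align*}
Write $j' = \min(j, k-1)$.
Since $N_{i+1}$ is chosen before stage $i+1$, the event $E_j$ depends on process 1 only through the interval $[0, l_{j'}]$.

Fix $\phi_2, \ldots, \phi_p \in [2,3]$, and let $\zeta$ be the value of the best of these streams.
For $|\delta| \le 1$, let $\Pr_\delta$ denote probability when $\phi_1 = \zeta + \delta$ in P1, or $\phi_1 = \zeta - \delta$ in P2.
Then stream 1 is best for $\delta < 0$, and is not for $\delta>0$.
Choose $j$ with $\Pr_0(E_j) \ge 1/k$.
The Kullback--Leibler divergence between the laws of process 1 on $[0, l_{j'}]$ under $\Pr_0$ and $\Pr_\delta$ is at most $C l_{j'} \delta^2$.
By Pinsker's inequality, $\Pr_\delta(E_j) \ge 1/(2k)$ whenever $|\delta| \le \delta_0$, where $\delta_0 = c\, l_{j'}^{-1/2} \le 1$.

If $j < k$, take $0 < \delta \le \delta_0$.
On $E_j$, stream 1 receives time at least $l_{j'+1}$, and $\Delta_1 \ge c\delta$.
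If $j = k$, take $-\delta_0 \le \delta < 0$.
On $E_k$, the other streams receive total time at least $n/2 = l_{j'+1}$, and each has $\Delta_i \ge c|\delta|$.
In either case the regret integrated over $\delta$ is at least $c\, l_{j'+1} \delta_0^2 \ge c\rho$.
Integrating over $\phi_2, \ldots, \phi_p$ proves \eqref{eq:rho}.

Now let $\tau$ be an optimal $k$-stage design, possibly randomised.
Apply \eqref{eq:rho} for each value of the seed.
Jensen's inequality gives $\E\log\rho \le k^{-1}\log n + C\log\log n$, and so
\[
\E\log m = \log(n/2) - (k-1)\E\log\rho \ge \frac1k \log n - C\log\log n.
\]
Every stream has $1 + T_i \ge m$, and some stream has $T_i \ge n/p$.
So \eqref{eq:sigT} gives
\[
\SIG \ge \frac12\Big(1 + \frac{p-1}{k}\Big)\log n - C\log\log n,
\]
which completes the proof.

\end{document}
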